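\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{^{\prime}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{propn}{Proposition}
\newtheorem{thm}{Theorem}

\begin{document}
\begin{center}
{\Large\bfseries Recovering Type II Power in Tests of\\[.1cm] Type III Hypotheses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In unbalanced designs, the Type II $F$-test has the greater power when interactions are absent, while the Type III $F$-test keeps its level when they are present. This paper determines what that protection must cost in the normal linear model. Let power be averaged over normally distributed values of the target effect, with interactions held fixed. It is shown that the Type III $F$-test is then inadmissible if and only if the two sums of squares differ in at least three degrees of freedom (df). In that case an exact test of the same hypothesis has strictly greater average power for every interaction and every effect variance. As the df of the effect grow, under boundedness conditions, a second exact test attains the best possible worst-case average power for every positive bound on the interactions. If Type III has efficiency $e$ in all directions, interactions are absent, the averaging is isotropic, and error df are plentiful, that test has efficiency $\sqrt{e(2-e)}$, and no valid test does better. Without averaging, the smallest additive effect that a valid test can detect is found, up to constant factors, for every design with at least as many error df as effect df.
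\end{abstract}

\vspace{.5cm}\noindent{\sc Key Words}: Unbalanced ANOVA, Admissibility, Stein Effect, Power Envelope

\section{Introduction}
The choice between Type II and Type III sums of squares (SSs) goes back to the methods of fitting constants and of weighted squares of means in Yates (1934). Herr (1986) recounts its history. The Type III $F$-test of a main effect is exact whatever the interactions may be. The Type II $F$-test is more powerful if there are none, but it is not a valid test of the Type III hypothesis if there are some. Langsrud (2003) recommends Type II largely on grounds of power. See Venables (2000) and Smith and Cribbie (2014) for more of the debate.

LaMotte (2017) gave an explicit formulation of Type III, developed further in LaMotte (2018, 2024). He showed that the Type II space and the Type III restricted model form a direct sum, so that the two SSs have the same degrees of freedom (df). That work describes what Type III tests. The objective here is to find how much power a test of the same hypothesis can have.

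The direct sum is usually not orthogonal. An effect therefore leaves a trace in the restricted model, where it is confounded with interactions. The $F$-test discards this trace. Three results describe what can be recovered from it.

Theorem \ref{stein} concerns power averaged over normally distributed effects, for fixed interactions. It holds for every design with at least one error df. By this criterion the Type III $F$-test can be improved uniformly if and only if it differs from Type II in three or more df.

Theorem \ref{envelope} gives the largest possible improvement for effects with many df, under boundedness conditions, and one exact test that attains it without knowing the size of the interactions. For example, take a two-column table with many rows and large cells, whose sizes are in the ratio 1:3 in each row. Against additive effects for which Type II has average power .80 at level .05, Type III has .59 and the new test has .78.

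Theorem \ref{rate} treats fixed additive effects in finite samples, provided the error df are at least the effect df $d$. Suppose Type III has efficiency $e\geq 1/d$ in every direction. Type II needs a noncentrality of order $\sqrt d$, and the Type III $F$-test needs $\sqrt d/e$. The best valid test needs their geometric mean, $\sqrt{d/e}$.

Several earlier ideas are used. Portnoy and Stein (1971) showed by example that a best translation-invariant test can be inadmissible in three or more dimensions. Lehmann and Stein (1953) and Brown and Fox (1974) give admissibility results in one and two. Green and Strawderman (1991) combine unbiased and possibly biased \emph{estimates} by shrinkage. Cohen and Sackrowitz (1989) use the agreement of intra- and inter-block estimates in exact tests, but their nuisance effects are random with mean zero, while here they are arbitrary constants. McCormack and Hoff (2022) steer exact tests with data from other groups.

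The closest construction is the $L$-test of Paulson et al.\ (2025). It recenters the $F$-statistic and calibrates it conditionally, to gain power when nuisance coefficients are sparse. They support it by geometric arguments and simulation. The test in Theorem \ref{envelope} has the same general form with a different recentering. The uniform improvement on the $F$-test, the condition for it, and the optimality bounds appear to be new.

\bigskip\noindent\fbox{\begin{minipage}{.96\textwidth}Conventions, and the standard facts needed in the proofs, are listed in Appendix \ref{notation}.\end{minipage}}

\section{Types II and III in a General Framework}
Let $\bm Y\sim\N(\bm\mu,\sigma^2\id)$, with $\bm\mu\in\spn(X)$ and $\sigma>0$ unknown. Following LaMotte (2017), write $X=(X_0,X_1,X_2)$. The columns of $X_1$ belong to the target effect, those of $X_2$ to the effects that contain it, and those of $X_0$ to the rest. We call the effects in $X_2$ \emph{interactions}, and we call $\bm\mu$ \emph{additive} if $\bm\mu\in\spn(X_0,X_1)$. Any partition is allowed, so there may be empty cells and covariates.

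Let the columns of $N_{01}$ be an orthonormal basis of $\spn(X)\cap\spn(X_0,X_1)^\perp$. Put $X_{2*}=X_2X_2\pr N_{01}$ and $X_{1|0}=(\id-\Pm_{X_0})X_1$, and define
\[
\cN=\spn(X_0,X_{2*}),\qquad \cS_2=\spn(X_{1|0}),\qquad \cS_3=\spn(X)\cap\cN^\perp .
\]
Denote the orthogonal projections onto these spaces by $\Pm_{\cN}$, $\Pm_2$, and $\Pm_3$. The Type II and Type III SSs are $\|\Pm_2\bm Y\|^2$ and $\|\Pm_3\bm Y\|^2$, and the Type III hypothesis is
\[
\mathrm H_{03}:\ \bm\mu\in\cN .
\]
Assume that $d=\dim\cS_2$ and the error df $\nu$ are positive. Both $F$-tests use the mean squared error $MSE$ of the full model.

Let $e_1\leq\cdots\leq e_d$ be the eigenvalues of $\Pm_2\Pm_3\Pm_2$ on $\cS_2$. They are canonical efficiency factors in the sense of James and Wilkinson (1971). The number of df in which the two SSs \emph{differ} is
\[
r=\#\{i:e_i<1\}=d-\dim(\cS_2\cap\cS_3).
\]
The direct sum in the next proposition is LaMotte's.

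\begin{propn}\label{canon}
$\spn(X)=\cN\oplus\cS_2$, and $e_1>0$. Write $\bm\mu=\bm\mu_0+\bm\mu_1$ with $\bm\mu_0\in\cN$ and $\bm\mu_1\in\cS_2$. There are orthonormal coordinates $\bm Z\in\Re^d$ for $\Pm_3\bm Y$, $(\bm W,\bm W_0)$ for $\Pm_{\cN}\bm Y$ with $\bm W\in\Re^r$, and $\bm R\in\Re^\nu$ for $(\id-\Pm_X)\bm Y$, such that
\begin{equation}\label{form}
\E\bm Z=\bm\theta,\qquad \E\bm W=\bm\gamma+B\bm\theta,\qquad \E\bm W_0=\bm\gamma_0,\qquad \E\bm R=\bm0 .
\end{equation}
Here $(\bm\gamma,\bm\gamma_0)$ are the coordinates of $\bm\mu_0$, and $\bm\theta$ is a linear function of $\bm\mu_1$ with $\|\bm\mu_1\|^2=\sum\theta_i^2/e_i$. The $r\times d$ matrix $B$ has diagonal entries $\{(1-e_i)/e_i\}^{1/2}$ and zeros elsewhere. If $\bm\mu$ is additive, then $\bm\gamma=\bm0$.
\end{propn}

{\bf Proof.} If $X_2\pr N_{01}\bm c=\bm0$, then $N_{01}\bm c$ is in $\spn(X)$ and orthogonal to it, so $\bm c=\bm0$. Thus $N_{01}\pr X_{2*}$ is nonsingular, and $\spn(X_{2*})$ is a complement of $\spn(X_0,X_1)$ in $\spn(X)$. This gives the direct sum. It follows that $\Pm_3$ maps $\cS_2$ one-to-one onto $\cS_3$, so $e_1>0$.

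Let $\bm a_i\in\cS_2$ be orthonormal eigenvectors for the $e_i$. The vectors $\Pm_3\bm a_i/\sqrt{e_i}$ are an orthonormal basis of $\cS_3$, and they define $\bm Z$. The vectors $(\bm a_i-\Pm_3\bm a_i)/\sqrt{1-e_i}$, $i\leq r$, are orthonormal, lie in $\cN$, and are orthogonal to $\spn(X_0)$. They define $\bm W$. Take $\theta_i=\sqrt{e_i}\,\bm a_i\pr\bm\mu_1$.\hfill$\Box$

\vspace{.3cm}For additive $\bm\mu$, the Type II and Type III noncentralities are $\sum\theta_i^2/(e_i\sigma^2)$ and $\sum\theta_i^2/\sigma^2$. Under $\mathrm H_{03}$, the Type II noncentrality is $\sum_{i\leq r}(1-e_i)\gamma_i^2/\sigma^2$, which is unbounded if $r>0$. These two facts are the two sides of the debate.

Fix $0<\alpha<1$. A test $\phi$, possibly randomized, is \emph{valid} if $\E\phi\leq\alpha$ throughout $\mathrm H_{03}$, and \emph{exact} if $\E\phi=\alpha$ throughout. Denote the Type III $F$-test by $\phi_3$.

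Fix a nonnegative definite matrix $\Omega$ with $\spn(\Omega)=\cS_2$. The \emph{average power} $\pi(\phi;\bm\mu_0,\sigma,\tau)$ is the probability of rejection when $\bm\mu_0$ is fixed and $\bm\mu_1\sim\N(\bm0,\sigma^2\tau\Omega)$, independently of the errors. Then
\[
\bm\theta\sim\N(\bm0,\sigma^2\tau\Sigma)
\]
for a positive definite $\Sigma$ determined by $\Omega$.

The choice $\Omega=X_{1|0}X_{1|0}\pr$ describes a familiar comparison. Begin with any table of means satisfying $\mathrm H_{03}$, and add independent normal effects for the levels of the target factor. This also adds a vector in $\spn(X_0)$, which changes none of the tests constructed here. The \emph{isotropic} choice $\Omega=\Pm_2$ treats all directions in $\cS_2$ alike, and it gives $\Sigma=\Diag(e_i)$.

\section{Admissibility of the Type III Test}
Let $p$ be the $p$-value of the Type III $F$-test. Let $B^+=B\pr(BB\pr)^{-1}$, and put
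\[
S^2=\|\bm Z\|^2+\|\bm R\|^2,\qquad \bm u=\frac{\bm Z}{\|\bm Z\|},\qquad \bm\xi=\frac{B^+\bm W}{S},\qquad Q(\bm u)=\bm u\pr\Sigma\bm u-\frac{\tr\Sigma}{d}.
\]
For positive constants $K$, $a$, and $\varepsilon$, let $\phi_+$ be the test that rejects iff
\begin{equation}\label{plus}
p\leq\alpha+\delta(\bm\xi,\bm u),\qquad\text{where}\quad
\delta(\bm\xi,\bm u)=\varepsilon\,\frac{\bm\xi\pr\bm u+KQ(\bm u)}{a+\|\bm\xi\|^2}.
\end{equation}
The term $\bm\xi\pr\bm u$ relaxes the threshold when the confounded estimate $B^+\bm W$ points the same way as $\bm Z$. It is modeled on the perturbation of Stein (1956). The term $Q$ vanishes if $\Sigma$ is a multiple of $\id$.

\begin{thm}\label{stein}
Fix the design, $\Omega$, and $\alpha$.

(a) If $r\geq3$, then $K$, $a$, and $\varepsilon$ can be chosen so that $\phi_+$ is exact and
\[
\pi(\phi_+;\bm\mu_0,\sigma,\tau)>\pi(\phi_3;\bm\mu_0,\sigma,\tau)\quad\text{for all }\bm\mu_0\in\cN,\ \sigma>0,\ \tau>0 .
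\]

(b) If $r\leq2$, then any valid test whose average power is at least that of $\phi_3$ for all $\bm\mu_0$, $\sigma$, and $\tau$ equals $\phi_3$ almost everywhere.
\end{thm}

{\bf Proof of (a).} Constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on the design, $\Sigma$, and $\alpha$. Require $a\geq1+K^2$, and let $k(\bm\xi)=1/(a+\|\bm\xi\|^2)$. Then $k\leq1$ and $K\sqrt k\leq1$, so
\begin{equation}\label{bounds}
|\delta|\leq C\varepsilon\sqrt k,\qquad \|\nabla_{\bm\xi}\delta\|\leq C\varepsilon k,\qquad k(\bm\xi+\bm v)\leq3k(\bm\xi)\ \text{ if }\|\bm v\|\leq1 .
\end{equation}
Take $\varepsilon$ small enough that $\alpha+\delta$ always lies in $I_0=[\alpha/2,(1+\alpha)/2]$. Under $\mathrm H_{03}$, the variables $p$, $\bm u$, $S$, and $\bm W$ are independent, and $p$ and $\bm u$ are uniform. See \ref{notation}.\ref{sphere}. Since $\delta$ averages to zero over $\bm u$, $\phi_+$ is exact.

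\emph{A formula for the gain.} Both tests are scale invariant, so take $\sigma=1$. Let $\Gamma=\tau\Sigma(\id+\tau\Sigma)^{-1}$. Denote its largest eigenvalue by $\rho\in(0,1)$ and its smallest by $\rho-\Delta$. Let $\Pi=B^+B$, the projection onto the first $r$ coordinates.

After averaging over $\bm\theta$, we have $\bm Z\sim\N(\bm0,(\id-\Gamma)^{-1})$. The vector $\bm\theta-\Gamma\bm Z$ has covariance $\Gamma$ and is independent of $\bm Z$. By (\ref{form}),
\[
B^+\bm W=B^+\bm\gamma+\Pi\Gamma\bm Z+\bm\zeta,
\]
where $\bm\zeta=\Pi\bm\zeta$ is independent of $(\bm Z,\bm R)$ and $\E\|\bm\zeta\|^2\leq C$. The ratio $\|\bm Z\|/S$ is a smooth decreasing function $s(p)$, with values in $(0,1)$. Hence
\[
\bm\xi=\bm\xi_0+s(p)\Pi\Gamma\bm u,\qquad \bm\xi_0=(B^+\bm\gamma+\bm\zeta)/S .
\]
The density of $(\bm Z,\bm R)$ relative to the standard normal is $\det(\id-\Gamma)^{1/2}L(p)$, with
\[
L(p)=\exp\{s(p)^2S^2\bm u\pr\Gamma\bm u/2\}.
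\]
Let $\E_0$ denote expectation when $(\bm Z,\bm R)$ is standard normal and $\bm\zeta$ keeps its distribution. Under $\E_0$, the variables $p$, $\bm u$, $S$, and $\bm\zeta$ are independent.

Fix $\bm u$, $S$, and $\bm\zeta$, and put $\delta_p=\delta(\bm\xi_0+s(p)\Pi\Gamma\bm u,\bm u)$. For small $\varepsilon$, (\ref{bounds}) shows that $p-\delta_p$ is strictly increasing on $I_0$. Therefore $\phi_+$ rejects iff $p\leq p^*$, where $p^*\in I_0$ is the unique solution of $p^*=\alpha+\delta_{p^*}$. It follows that
\begin{equation}\label{gain}
\pi(\phi_+)-\pi(\phi_3)=\det(\id-\Gamma)^{1/2}\,\E_0\int_\alpha^{p^*}L(p)\,dp .
\end{equation}

\emph{Expansion.} Put $k_0=k(\bm\xi_0)$ and $\Lambda=(1+S^2)\exp\{s(\alpha/2)^2S^2/2\}$. On $I_0$ we have $1\leq L\leq\Lambda$ and $|dL/dp|\leq C\rho\Lambda$. By (\ref{bounds}),
\[
|p^*-\alpha|\leq C\varepsilon\sqrt{k_0},\qquad |\delta_{p^*}-\delta_\alpha|\leq C\varepsilon k_0\rho\,|p^*-\alpha| .
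\]
Thus
\begin{equation}\label{first}
\int_\alpha^{p^*}L(p)\,dp=L(\alpha)\delta_\alpha+O(\varepsilon^2\rho k_0\Lambda).
\end{equation}
The map $\bm\xi\mapsto k(\bm\xi)\bm\xi$ has derivative $k(\id-2k\bm\xi\bm\xi\pr)$. Its second derivatives, and the gradient of $k$, are $O(k^{3/2})$. Since $\Pi\bm\xi_0=\bm\xi_0$ and $k_0\leq1/a$, Taylor's theorem gives
\begin{equation}\label{taylor}
\delta_\alpha=\varepsilon k_0\left\{\bm\xi_0\pr\bm u+s(\alpha)\,\bm u\pr M\Gamma\bm u+KQ(\bm u)+O\big((1+K)\rho/\sqrt a\big)\right\},
\end{equation}
where $M=\Pi-2k_0\bm\xi_0\bm\xi_0\pr$. Note that $\|M\|\leq1$ and $\tr M\geq r-2$.

\emph{Averaging over $\bm u$.} Multiply (\ref{taylor}) by $L(\alpha)$ and average over $\bm u$. The first term contributes zero, because $L(\alpha)$ is even in $\bm u$. In the second, replacing $\Gamma$ by $\rho\id$, both in $\bm u\pr M\Gamma\bm u$ and in $L(\alpha)$, makes an error of at most $\Delta\Lambda$. Hence
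\begin{equation}\label{div}
\E_{\bm u}\{L(\alpha)\,\bm u\pr M\Gamma\bm u\}\geq\rho(r-2)/d-\Delta\Lambda .
\end{equation}
For the third, use coordinates in which $\Sigma=\Diag(\ell_i)$. Then $\Gamma=\Diag(\rho_i)$ with $\rho_i=\tau\ell_i/(1+\tau\ell_i)$, and $Q(\bm u)=d^{-1}\sum_{i<j}(\ell_i-\ell_j)(u_i^2-u_j^2)$. Exchanging $u_i$ and $u_j$ reduces $\log L(\alpha)$ by $s(\alpha)^2S^2(\rho_i-\rho_j)(u_i^2-u_j^2)/2$. Symmetrize each term under this exchange, and apply the mean value theorem with $L\geq1$. Because $(\ell_i-\ell_j)(\rho_i-\rho_j)\geq0$, the result is
\begin{equation}\label{shape}
\E_{\bm u}\{L(\alpha)Q(\bm u)\}\geq cS^2\sum_{i<j}(\ell_i-\ell_j)(\rho_i-\rho_j)\geq cS^2\Delta .
\end{equation}
The last step keeps only the pair of extreme eigenvalues. If all the $\ell_i$ are equal, it holds because $\Delta=0$.

\emph{Averaging over $S$ and $\bm\zeta$.} Let $k_*=k(B^+\bm\gamma)$. Since $B^+\bm\gamma=S\bm\xi_0-\bm\zeta$ and $a\geq1$,
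\[
\{1+2(1+\|\bm\zeta\|^2)/S^2\}^{-1}\leq k_0/k_*\leq1+2S^2+2\|\bm\zeta\|^2 .
\]
Under $\E_0$, $S^2$ is chi-squared on $d+\nu$ df. As $s(\alpha/2)<1$ and $\E\|\bm\zeta\|^2\leq C$, we obtain $\E_0(k_0\Lambda)\leq Ck_*$, $\E_0k_0\geq ck_*$, and $\E_0(k_0S^2)\geq ck_*$. Combining (\ref{gain})--(\ref{shape}),
\[
\frac{\pi(\phi_+)-\pi(\phi_3)}{\varepsilon k_*\det(\id-\Gamma)^{1/2}}\geq
\rho\left\{c(r-2)-C\frac{1+K}{\sqrt a}-C\varepsilon\right\}+(cK-C)\Delta .
\]
Choose $K\geq C/c$, then $a$ large and $\varepsilon$ small. The right side is positive, and these choices do not depend on $\bm\mu_0$ or $\tau$.\hfill$\Box$

\vspace{.3cm}The converse uses the method of Blyth (1951). It lets $\tau\to\infty$, where the $F$-test is known to do well among invariant tests (Spj{\o}tvoll 1967).

\vspace{.3cm}{\bf Proof of (b).} Let $\phi$ be such a test, and put $D=\phi_3-\phi$. For some $b>0$, $\phi_3$ rejects iff $\|\bm z\|^2>b\|\bm R\|^2$. Define
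\[
f_1=\exp(-\|\bm R\|^2/2),\qquad f_0=\exp\left\{-\frac{\|\bm z\|^2+\|\bm R\|^2}{2(1+b)}\right\}.
\]
Then $\log(f_1/f_0)=(\|\bm z\|^2-b\|\bm R\|^2)/\{2(1+b)\}$, so $D(f_1-f_0)=|D|\,|f_1-f_0|$.

At $\sigma=1$, multiply the inequality $1-\pi(\phi)\leq1-\pi(\phi_3)$ by $\tau^{d/2}$ and let $\tau\to\infty$. The rescaled density of $\bm\theta$ increases to a constant. By monotone convergence, $\int(1-\phi)f\leq\int(1-\phi_3)f$, where
\[
f=f_1\;n(\bm w-\bm\gamma-B\bm z;\ \id+BB\pr)\;n(\bm w_0-\bm\gamma_0;\ \id)
\]
and $n(\cdot\,;V)$ is the $\N(\bm0,V)$ density. The integral $\int(1-\phi_3)f$ is finite and does not depend on $\bm\mu_0$. So $\int Df\leq0$ and $\int|D|f\leq C$ for all $\bm\mu_0$. Validity gives $\E D\geq0$ under $\mathrm H_{03}$ with $\sigma^2=1+b$.

Let $\chi$ be a Lipschitz function on $\Re^r$ with compact support, and let $\psi=\chi^2*n(\cdot\,;v\id)$, with a fixed $v>1+b+\|B\|^2$. Integrate the inequality $\int Df\leq0$ over $\bm\gamma$ with density $\chi^2*n(\cdot\,;(v-1)\id-BB\pr)$, and over $\bm\gamma_0\sim\N(\bm0,b\id)$. Integrate the null inequality over $\bm\gamma$ with density $\chi^2*n(\cdot\,;(v-1-b)\id)$, at $\bm\gamma_0=\bm0$. With $\bm x=\bm w-B\bm z$, this gives
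\[
\int Df_1\psi(\bm x)\leq0\leq\int Df_0\psi(\bm x+B\bm z).
\]
Both integrals use Lebesgue measure for $(\bm z,\bm x,\bm R)$ and $\N(\bm0,(1+b)\id)$ for $\bm w_0$, and both converge absolutely. Consequently $\mathcal I=\int|D|\,|f_1-f_0|\,\psi(\bm x)$ is finite, and
\begin{equation}\label{blyth}
\mathcal I\leq\int|D|\,f_0\,|\psi(\bm x+B\bm z)-\psi(\bm x)| .
\end{equation}
If $r=0$, take $\psi=1$. Then $\mathcal I=0$ and we are done.

Otherwise, integrate first over $\bm R$, and put
\[
A_0=\int f_0\,d\bm R,\qquad A_1=\int|D|f_0\,d\bm R,\qquad A_2=\int|D|\,|f_1-f_0|\,d\bm R .
\]
If $|f_1/f_0-1|\leq t\leq1/2$, then $\sqrt b\,\|\bm R\|$ is within $Ct/\|\bm z\|$ of $\|\bm z\|$. When $\bm R$ has density $f_0/A_0$, its norm has a bounded density. So, for every $t>0$, the event $|f_1/f_0-1|\leq t$ has probability at most $Ct(1+1/\|\bm z\|)$. Splitting $A_1$ on this event gives $A_1\leq Ct(1+1/\|\bm z\|)A_0+A_2/t$. Minimizing over $t$,
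\begin{equation}\label{margin}
A_1^2\leq C(1+1/\|\bm z\|)A_0A_2 .
\end{equation}
Let $h=|\sqrt{\psi(\bm x+B\bm z)}-\sqrt{\psi(\bm x)}|$ and $\mathcal E=\int\|\nabla\chi\|^2$. The triangle inequality in $L^2(\N(\bm0,v\id))$ gives
\[
\int h^2\,d\bm x\leq\int\{\chi(\bm x+B\bm z)-\chi(\bm x)\}^2\,d\bm x\leq C\|\bm z\|^2\mathcal E .
\]
Also $A_1\leq A_0$, and $A_0$ is proportional to a normal density in $\bm z$. By (\ref{blyth}), (\ref{margin}), and the Cauchy--Schwarz inequality,
\[
\mathcal I\leq\int A_1\{2h\sqrt{\psi(\bm x)}+h^2\}\leq C\sqrt{\mathcal I\mathcal E}+C\mathcal E .
\]
Thus $\mathcal I\leq C\mathcal E$, with $C$ independent of $\chi$.

Now take $\chi_j(\bm x)=\max\{0,\,1-\log^+\|\bm x\|/\log j\}$. Because $r\leq2$, $\mathcal E_j\leq C/\log j\to0$, while $\psi_j\to1$ pointwise. By Fatou's lemma, $\int|D|\,|f_1-f_0|=0$. Since $f_1\neq f_0$ almost everywhere, $D=0$ almost everywhere.\hfill$\Box$

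\section{Effects with Many Degrees of Freedom}
Theorem \ref{stein} does not say how large a gain is available. This section finds the largest gain when $d$ is large. Assume $r\geq1$. Let $G=B\Sigma$ and $\hat\sigma^2=S^2/(d+\nu)$, and define
\begin{equation}\label{star}
T=(\bm Z+\omega B\pr\bm W)\pr\,\Sigma\,(\bm Z+\omega B\pr\bm W),\qquad
\omega=\min\left\{1,\ \frac{\hat\sigma^2\,\tr(GG\pr)}{\|G\pr\bm W\|^2}\right\}.
\end{equation}
If $\Omega=\Pm_2$ and $\omega=1$, then $T$ is the Type II SS. If the interactions affecting $\bm W$ are very large, then $\omega B\pr\bm W$ is near $\bm0$, and only the Type III contrasts are used.

Under $\mathrm H_{03}$, given $(\Pm_{\cN}\bm Y,S)$, the vector $\bm V=(\bm Z\pr,\bm R\pr)\pr$ is uniform on the sphere of radius $S$. Let $\phi_*$ reject when $T$ exceeds its $1-\alpha$ quantile under this conditional distribution. On the sphere, $T$ is a nonconstant polynomial and so has no atoms. Hence $\phi_*$ is exact in every design. The quantile can be simulated as in a rotation test (Langsrud 2005). Moreira (2003) uses the same kind of conditioning with weak instruments.

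Consider a sequence of designs with $d\to\infty$. Assume, for a fixed $c_0>0$, that
\begin{equation}\label{reg}
c_0\id\leq\Sigma\leq c_0^{-1}\id,\qquad e_1\geq c_0,\qquad \frac1d\sum(1-e_i)\geq c_0,\qquad \nu\geq c_0d .
\end{equation}
Only the condition number of $\Sigma$ matters here, since its scale can be absorbed in $\tau$. Put
\[
q=\frac d{d+\nu},\quad m_1=\frac{\tr\Sigma}d,\quad m_2=\frac{\tr\Sigma^2}d,\quad m_3=\frac{\tr(GG\pr)}d,\quad v=m_2-qm_1^2 .
\]
Measure the size of the interactions by
\[
\kappa(\bm\mu_0,\sigma)=\frac{\|G\pr\bm\gamma\|^2}{\sigma^2\,\tr(GG\pr)},
\]
which is a weighted mean of squared coordinates of $\bm\gamma/\sigma$. Define
\[
J(\kappa)=v+\frac{2m_3}{1+\kappa},\qquad J_3=(1-q)m_1^2,\qquad \Psi(\tau,J)=\Phi\big(\tau\sqrt{dJ/2}-z_\alpha\big).
\]
Under (\ref{reg}), $v$, $m_3$, and $J_3$ lie between positive constants. Also $J(\kappa)>v\geq J_3$ for every $\kappa$.

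\begin{thm}\label{envelope}
Let $d\to\infty$, and assume (\ref{reg}).

(a) Uniformly in $\bm\mu_0\in\cN$, $\sigma>0$, and $\tau>0$,
\[
\pi(\phi_*)=\Psi\big(\tau,J(\kappa(\bm\mu_0,\sigma))\big)+o(1),\qquad \pi(\phi_3)=\Psi(\tau,J_3)+o(1).
\]

(b) For every fixed $\kappa>0$, and all sequences of valid tests $\phi$ and of values of $\sigma$ and $\tau$,
\[
\inf\{\pi(\phi;\bm\mu_0,\sigma,\tau):\ \kappa(\bm\mu_0,\sigma)\leq\kappa\}\leq\Psi(\tau,J(\kappa))+o(1).
\]

(c) If the tests in (b) are exact, or if $d/\nu\to0$, then also
\[
\pi(\phi;\bm0,\sigma,\tau)\leq\Psi(\tau,J(0))+o(1).
\]
\end{thm}

Thus $\phi_*$ is asymptotically nowhere worse than $\phi_3$ in average power, and it attains all the bounds in (b) and (c) at once. The competing tests may be tailored to $\tau$ and $\kappa$.

\vspace{.3cm}{\bf Proof.} Rescale so that $\sigma=1$. By passing to subsequences, we may suppose that $t=\tau\sqrt d$ either is bounded or tends to infinity.

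(a) Let $A=\Diag(\Sigma,0)-qm_1\id_{d+\nu}$. It has bounded norm, $\tr A=0$, and $\tr A^2=dv$. Put $\bm x=\omega G\pr\bm W/\hat\sigma$. By the definition of $\omega$, $\|\bm x\|^2\leq dm_3$. Given $(\bm W,S)$, $T$ is an increasing affine function of
\[
\tilde T=\frac{\bm V\pr A\bm V+2\omega\bm W\pr G\bm Z}{\hat\sigma^2\sqrt d}
=\frac1{\sqrt d}\left(\frac{\bm V\pr A\bm V}{\hat\sigma^2}+\frac{2\bm x\pr\bm Z}{\hat\sigma}\right).
\]
The conditional null distribution of $\tilde T$ is obtained by holding $\bm x$ fixed in the last expression and taking $\bm V$ standard normal. In that calculation $\hat\sigma\to1$ in probability. By \ref{notation}.\ref{clt}, the critical value for $\tilde T$ is
\begin{equation}\label{crit}
z_\alpha(2v+4\|\bm x\|^2/d)^{1/2}+o(1),
\end{equation}
uniformly over $\|\bm x\|^2\leq dm_3$.

Suppose $t$ is bounded. Write $\kappa=\kappa(\bm\mu_0,1)$, which need not be bounded, and $J=J(\kappa)$. Write $\bm Z=\bm\theta+\bm\epsilon_1$, $\bm W=\bm\gamma+B\bm\theta+\bm\epsilon_2$, and $\bm\epsilon=(\bm\epsilon_1\pr,\bm R\pr)\pr$. Again $\hat\sigma\to1$. The variable $\|G\pr\bm W\|^2$ has mean $(1+\kappa)dm_3\{1+o(1)\}$ and variance $O((1+\kappa)d)$. Hence $(1+\kappa)\omega\to1$ in probability, and $\|\bm x\|^2/d=m_3/(1+\kappa)+o_p(1)$. So (\ref{crit}) equals $z_\alpha\sqrt{2J}+o_p(1)$.

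Computing means and variances of the terms involving $\bm\theta$ gives
\begin{align*}
\bm V\pr A\bm V&=\bm\epsilon\pr A\bm\epsilon+\tau dv+O_p(d^{1/4}),\\
\bm W\pr G\bm Z&=(\bm\gamma+\bm\epsilon_2)\pr G\bm\epsilon_1+\tau dm_3+O_p(d^{1/4}\sqrt{1+\kappa}).
\end{align*}
The second line is $O_p(\sqrt{(1+\kappa)d})$, so replacing $\omega$ by $1/(1+\kappa)$ changes $\tilde T$ by $o_p(1)$. With $\bm x_0=G\pr(\bm\gamma+\bm\epsilon_2)/(1+\kappa)$,
\[
\tilde T=(\bm\epsilon\pr A\bm\epsilon+2\bm x_0\pr\bm\epsilon_1)/\sqrt d+tJ+o_p(1).
\]
Here $\bm x_0$ is independent of $\bm\epsilon$, and $\|\bm x_0\|^2/d=m_3/(1+\kappa)+o_p(1)$. By \ref{notation}.\ref{clt}, $(\tilde T-tJ)/\sqrt{2J}$ is asymptotically standard normal. This gives the stated power.

Suppose instead that $t\to\infty$. Put $\ell=(1+\tau)\sqrt d$, so that $\tau d/\ell\to\infty$. Then
\[
\bm V\pr A\bm V=\tau dv+O_p(\ell),\qquad (\bm W-\bm\gamma)\pr G\bm Z=\tau dm_3+O_p(\ell),\qquad \hat\sigma^2\sqrt d=O_p(\ell).
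\]
Further, $\bm\gamma\pr G\bm Z=O_p(\sqrt{1+\tau}\,\|G\pr\bm\gamma\|)$, and
\[
\omega\|G\pr\bm\gamma\|\leq\hat\sigma\|\bm x\|+\|G\pr(\bm W-\bm\gamma)\|=O_p(\sqrt{(1+\tau)d}).
\]
Since $0\leq\omega\leq1$, the numerator of $\tilde T$ is at least $\tau dv-O_p(\ell)$. So $\tilde T\to\infty$ in probability, while (\ref{crit}) is bounded. The power tends to 1, as does $\Psi$.

For $\phi_3$, repeat the argument with $\omega=0$ and $A=\Diag(\id_d,0)-q\id$. Now $\tr A^2=d(1-q)$ and $\E\bm V\pr A\bm V=\tau dm_1(1-q)$, which yields $J_3$.

(b) There is nothing to prove if $t\to\infty$, so let $t$ be bounded. Fix $0<\kappa_1<\kappa$. Let $P_1$ be the distribution of $\bm Y$ when, in addition to $\bm\mu_1$ being random, $\bm\mu_0\sim\N(\bm0,\kappa_1\Pm_{\cN})$ independently. Then $\kappa(\bm\mu_0,1)\to\kappa_1$ in probability, so the infimum in (b) is at most $\E_{P_1}\phi+o(1)$.

Under $P_0$, let $(\bm W,\bm W_0)$ have the same distribution as under $P_1$, and let $\bm V$ be independent of it and $\N(\bm0,\sigma_0^2\id)$, with $\sigma_0^2=1+qm_1\tau$. For large $d$, the covariance of $(\bm W,\bm W_0)$ is at least $(1+\kappa_1)\id\geq\sigma_0^2\id$. Then $P_0$ is a mixture of distributions in $\mathrm H_{03}$, and $\E_{P_0}\phi\leq\alpha$.

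Both distributions are normal with mean zero. Their covariances differ by $\tau A$ in the block for $\bm V$, by $\tau G$ and $\tau G\pr$ in the blocks between $\bm W$ and $\bm Z$, and nowhere else. The covariance of $\bm W$ is $(1+\kappa_1)\id+O(\tau)$. After standardizing by the covariance under $P_0$, the difference has norm $O(\tau)\to0$, and the trace of its square is $t^2J(\kappa_1)+o(1)$. By \ref{notation}.\ref{np}, $\E_{P_1}\phi\leq\Psi(\tau,J(\kappa_1))+o(1)$. Let $\kappa_1$ increase to $\kappa$.

(c) Use the same construction with $\kappa_1=0$. Under $P_0$, $\bm V$ is conditionally uniform on its sphere. If $\phi$ is exact, then $\E_{P_0}\phi=\alpha$ by \ref{notation}.\ref{sphere}, and the argument goes through. If $d/\nu\to0$, take $\sigma_0=1$ instead. Then $P_0$ is again a mixture of null distributions, and $v$ is replaced by $m_2=v+o(1)$.\hfill$\Box$

\vspace{.3cm}The result is simplest when $\Omega=\Pm_2$, $d/\nu\to0$, and $\bm\mu$ is additive. The calculation for $\phi_3$ shows that the Type II $F$-test then has average power $\Psi(\tau,1)+o(1)$. So $\sqrt J$ is an efficiency relative to Type II: it is the ratio of the values of $\tau$ needed for equal power. Here $m_2=\sum e_i^2/d$ and $m_3=\sum e_i(1-e_i)/d$. The efficiencies of the Type III $F$-test and of the best valid test are, respectively,
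\begin{equation}\label{eff}
1-\frac1d\sum(1-e_i)\qquad\text{and}\qquad\Big\{1-\frac1d\sum(1-e_i)^2\Big\}^{1/2}.
\end{equation}
The $F$-test's loss is of first order in the $1-e_i$. The unavoidable loss is of second order.

\section{Fixed Effects}
The last result uses neither averaging nor limits, and it allows any degree of imbalance. Fix a target power $\pi_0\in(\alpha,1)$. Let $\lambda_*$ be the infimum of those $\lambda$ for which some valid test has power at least $\pi_0$ whenever $\bm\mu$ is additive and $\|\Pm_2\bm\mu\|^2\geq\lambda\sigma^2$. The test must still be valid under all interactions.

\begin{thm}\label{rate}
There are positive constants $c$ and $C$, depending only on $\alpha$ and $\pi_0$, such that in every design with $\nu\geq d$,
\[
c\left(\sqrt H+\frac1{e_1}\right)\leq\lambda_*\leq C\left(\sqrt H+\frac1{e_1}\right),\qquad\text{where } H=\sum_{i=1}^d\frac1{e_i}.
\]
\end{thm}

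{\bf Proof.} For the upper bound, let
\[
U=\|\bm Z\|^2+\bm Z\pr B\pr\bm W-d\cdot MSE .
\]
The first two terms form the inner product of the Type II and Type III estimates of $\bm\mu_1$. Reject iff
\[
U>C_\alpha\big(\sqrt d\,MSE+\sqrt{MSE}\,\|B\pr\bm W\|\big).
\]
This test is scale invariant, so take $\sigma=1$. Under $\mathrm H_{03}$, given $\bm W$, $U$ has mean zero and variance $2d+2d^2/\nu+\|B\pr\bm W\|^2\leq4(\sqrt d+\|B\pr\bm W\|)^2$. By \ref{notation}.\ref{tail}, $MSE\geq\alpha^2/12$ with probability at least $1-\alpha/2$. Chebyshev's inequality shows that the test is valid for some $C_\alpha$ depending only on $\alpha$.

Now let $\bm\mu$ be additive with $\|\Pm_2\bm\mu\|^2=\lambda$. Then $\bm\gamma=\bm0$ and $\E U=\|\bm\theta\|^2+\|B\bm\theta\|^2=\lambda$. Note that $d+\tr(B\pr B)=H$ and $\|B\pr B\bm\theta\|^2\leq\lambda/e_1$. So both the standard deviation of $U$ and the mean of the threshold are at most $C(H+\lambda/e_1)^{1/2}$. By the Chebyshev and Markov inequalities, the power is at least $\pi_0$ once $\lambda$ exceeds a sufficiently large multiple of $\sqrt H+1/e_1$.

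For the lower bound, take $\sigma=1$ and use \ref{notation}.\ref{chi}. First take the additive mean with $\bm\mu_0=\bm0$ and $\bm\theta=(\sqrt{e_1\lambda},0,\ldots,0)\pr$. Compare it with its orthogonal projection onto $\cN$. The likelihood ratio has second moment $\exp(e_1\lambda)$. Thus $\lambda_*\geq c/e_1$.

Next let $\lambda\leq\sqrt H$. We use random signs, as in Ingster and Suslina (2003), but under both hypotheses. Put $x^2=\lambda/H\leq1$ and $y_i^2=x^2(1-e_i)/e_i$. Under $P_1$, let $\bm\mu_0=\bm0$ and $\theta_i=\pm x$, with independent fair signs. Every such mean is additive and has $\|\Pm_2\bm\mu\|^2=\lambda$. Under $P_0$, let $\bm\theta=\bm0$, $\bm\gamma_0=\bm0$, and $\gamma_i=\pm y_i$, again with independent fair signs. Then
\[
\frac{dP_1}{dP_0}=\prod_{i=1}^d\exp(-x^2/2)\{\cosh(xZ_i)+\tanh(y_iW_i)\sinh(xZ_i)\},
\]
where the $\tanh$ term is zero for $i>r$. Under $P_0$ the factors are independent, and $\E\tanh^2(y_iW_i)\leq\min\{1,y_i^2(1+y_i^2)\}\leq2y_i^2$. The $i$-th factor therefore has second moment at most
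\[
\cosh(x^2)+2y_i^2\sinh(x^2)\leq1+4x^2(x^2+y_i^2)=1+4x^4/e_i .
\]
The product of these bounds is at most $\exp(4\lambda^2/H)$. Thus $\lambda_*\geq c\sqrt H$.\hfill$\Box$

\vspace{.3cm}When all $e_i=1$, this is the familiar fact that an $F$-test with $\nu\geq d$ needs noncentrality of order $\sqrt d$. It follows that the Type III $F$-test needs $\lambda$ of order $\sqrt d/e_1$. It has the optimal order only if $\sum_i e_1/e_i$ is of order $d^2$, or $d$ is bounded. Since that sum is at most $d$, the comparison is best read from the ratio
\[
\frac{\sqrt H+1/e_1}{\sqrt d/e_1}\leq\sqrt{e_1}+\frac1{\sqrt d}.
\]
More precisely, then, the ratio stays away from zero if and only if $\sqrt{e_1}+1/\sqrt d$ does, because $H\geq d$. The condition on the sum applies when $e_1$ is of order $1/d$ or smaller, and in general the $F$-test misses the optimal order exactly when $d\to\infty$ and $e_1\to0$ together along a subsequence.

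\section{Illustration}
Consider the saturated model for a table with $d+1$ rows and $b$ columns, in which every row has the same positive cell sizes $n_1,\ldots,n_b$. Let the target be the row effect. Then $\mathrm H_{03}$ says that the unweighted row means are equal, and $\phi_3$ is Yates's test by weighted squares of means.

Row effects $t_i$ that sum to zero have $\|\Pm_2\bm\mu\|^2=\sum n_j\sum t_i^2$ and $\|\Pm_3\bm\mu\|^2=b^2\sum t_i^2/\sum n_j^{-1}$. So every $e_i$ equals
\[
e=\frac{b^2}{\sum n_j\sum n_j^{-1}},
\]
the ratio of the harmonic to the arithmetic mean of the cell sizes. Independent row effects with a common variance make $\Omega$ proportional to $\Pm_2$, and $\Sigma$ proportional to $\id$.

If the $n_j$ are not all equal, then $r=d$. By Theorem \ref{stein}, Yates's test is admissible for average power with two or three rows, and inadmissible with four or more. A $4\times2$ table with $n_1=1$ and $n_2=2$ is already an example.

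This happens even though $\phi_3$ has uniformly greatest average power among valid tests invariant under rescaling and under translation by $\cN$. Indeed, such tests depend only on $\bm V/S$, whose density here is proportional to $(1-\rho\|\bm Z\|^2/S^2)^{-(d+\nu)/2}$. So the phenomenon found by Portnoy and Stein occurs in ordinary two-way ANOVA.

Table \ref{powers} evaluates Theorem \ref{envelope} for two columns, as $d\to\infty$ and $n_1\to\infty$. Taking $\Omega=\Pm_2$, we have $J_3\to e^2$ and $J(\kappa)\to e^2+2e(1-e)/(1+\kappa)$. At $\kappa=1$ the interactions in $\bm W$ are as large as its errors, and much of the gain remains.

\begin{table}[ht]\begin{center}
\begin{tabular}{|c||c|c||c|c|c|}\hline
$n_2/n_1$ & $e$ & $\sqrt{e(2-e)}$ & $\phi_3$ & $\phi_*$, $\kappa=0$ & $\phi_*$, $\kappa=1$\\\hline\hline
2 & .889 & .994 & .71 & .80 & .76\\
3 & .750 & .968 & .59 & .78 & .69\\
5 & .556 & .896 & .40 & .72 & .58\\
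9 & .360 & .768 & .23 & .60 & .44\\\hline
\end{tabular}\end{center}
\caption{Efficiencies (\ref{eff}) and limiting average powers at $\alpha=.05$. The effect variance is set so that the Type II $F$-test has limiting average power .80 when there are no interactions.}\label{powers}
\end{table}

\section{Concluding Comments}
The usual comparison of Types II and III joins the choice of a hypothesis to the choice of an $F$-statistic. The results here separate them. Much of the power lost by Type III can be due to the statistic, and (\ref{eff}) says, in its setting, how much is due to the hypothesis.

There is no conflict with the classical optimality of $F$. Wald (1942) showed that it maximizes, among exact tests, power averaged over spheres in $\cS_3$ with $\Pm_{\cN}\bm\mu$ fixed. Adding a main effect while leaving the interactions alone moves $\bm\mu$ along $\cS_2$, and that changes $\Pm_{\cN}\bm\mu$. The two averages differ because the direct sum is oblique.

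Some limits should be kept in view. The $F$-test is admissible when power is compared at each fixed $\bm\mu$ (Lehmann and Romano 2005), so $\phi_+$ and $\phi_*$ must lose at some combinations of effects and interactions. Both tests depend on $\Omega$, although their exactness does not require the effects to be random at all. The constants in $\phi_+$ have not been optimized, and its gain may be small. The test $\phi_*$ has large gains, but its dominance is proved only up to the uniform $o(1)$ in Theorem \ref{envelope}. Whether one test can have both properties is left open.

Finally, the theorems use only the canonical form (\ref{form}). They apply to the $F$-test of any linear hypothesis $\bm\mu\in\cN$, with effects in any complement $\cS_2$ of $\cN$ in the full model. Then $r$ is the number of nonzero canonical correlations between $\cS_2$ and $\cN$.

\appendix
\section{Notation and Background}\label{notation}
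\begin{enumerate}
\item $\spn(A)$ is the column space of $A$, and $\Pm_A$ is the orthogonal projection onto it. $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. Convolution is denoted by $*$. $\Phi$ is the standard normal distribution function, and $\Phi(z_\alpha)=1-\alpha$. Positive constants $c$ and $C$ may change at each appearance.

\item\label{sphere} Under $\mathrm H_{03}$, $\bm V=(\bm Z\pr,\bm R\pr)\pr$ is $\N(\bm0,\sigma^2\id)$ and independent of $\Pm_{\cN}\bm Y$. The variables $S$, $\bm Z/\|\bm Z\|$, and $\|\bm Z\|^2/S^2$ are independent, and the last is Beta$(d/2,\nu/2)$. The statistic $(\Pm_{\cN}\bm Y,S)$ is complete and sufficient. So an exact test has conditional rejection probability $\alpha$ given this statistic, almost everywhere (Lehmann and Romano 2005, Section 4.3).

\item\label{clt} Let $\bm\epsilon$ be standard normal, and let $A$ be symmetric with trace zero. Then $\bm\epsilon\pr A\bm\epsilon+2\bm x\pr\bm\epsilon$ has mean zero and variance $2\tr A^2+4\|\bm x\|^2$. For $j\geq3$ its $j$-th cumulant is $2^{j-1}\{(j-1)!\,\tr A^j+j!\,\bm x\pr A^{j-2}\bm x\}$. If $\|A\|$ is bounded, each cumulant is at most a constant times the variance. If also $\tr A^2\to\infty$, the standardized variable is therefore asymptotically normal, uniformly in $\bm x$.

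\item\label{np} Let $P_0=\N(\bm0,\id)$ and $P_1=\N(\bm0,\id+M)$, where $\|M\|\to0$ and $\tr M^2\to2s^2<\infty$. In terms of the eigenvalues $t_j$ of $M$, the log likelihood ratio is $\frac12\sum\{t_jx_j^2/(1+t_j)-\log(1+t_j)\}$. Its limiting distribution is $\N(-s^2/2,s^2)$ under $P_0$ and $\N(s^2/2,s^2)$ under $P_1$. By the Neyman--Pearson lemma, $\E_{P_0}\phi\leq\alpha$ implies $\E_{P_1}\phi\leq\Phi(s-z_\alpha)+o(1)$.

\item\label{tail} For $0<x<1$ and $\nu\geq1$, Chernoff's bound gives $\Pr(\chi^2_\nu\leq\nu x)\leq\{x\exp(1-x)\}^{\nu/2}\leq\sqrt{3x}$.

\item\label{chi} For any test $\phi$, the Cauchy--Schwarz inequality gives $\E_{P_1}\phi\leq\E_{P_0}\phi+\{\E_{P_0}(dP_1/dP_0)^2-1\}^{1/2}$.
\end{enumerate}

\section*{Bibliography}
\begin{itemize}\setlength{\itemsep}{0cm}\setlength{\parsep}{0cm}\setlength{\itemindent}{-1cm}
\item[] Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. Annals of Mathematical Statistics 22: 22-42.
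\item[] Brown, L. D., Fox, M. (1974). Admissibility of procedures in two-dimensional location parameter problems. Annals of Statistics 2: 248-266.
\item[] Cohen, A., Sackrowitz, H. B. (1989). Exact tests that recover interblock information in balanced incomplete blocks designs. Journal of the American Statistical Association 84: 556-559.
\item[] Green, E. J., Strawderman, W. E. (1991). A James-Stein type estimator for combining unbiased and possibly biased estimators. Journal of the American Statistical Association 86: 1001-1006.
\item[] Herr, D. G. (1986). On the history of ANOVA in unbalanced, factorial designs: the first 30 years. The American Statistician 40: 265-270.
\item[] Ingster, Yu. I., Suslina, I. A. (2003). Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.
\item[] James, A. T., Wilkinson, G. N. (1971). Factorization of the residual operator and canonical decomposition of nonorthogonal factors in the analysis of variance. Biometrika 58: 279-294.
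\item[] LaMotte, L. R. (2017). Deconstructing Type III. arXiv:1708.06483.
\item[] LaMotte, L. R. (2018). A formula for Type III sums of squares. arXiv:1804.00545.
\item[] LaMotte, L. R. (2024). Essential properties of Type III* methods. arXiv:2402.19029.
\item[] Langsrud, \O. (2003). ANOVA for unbalanced data: Use Type II instead of Type III sums of squares. Statistics and Computing 13: 163-167.
\item[] Langsrud, \O. (2005). Rotation tests. Statistics and Computing 15: 53-60.
\item[] Lehmann, E. L., Romano, J. P. (2005). Testing Statistical Hypotheses, Third Edition. Springer, New York.
\item[] Lehmann, E. L., Stein, C. M. (1953). The admissibility of certain invariant statistical tests involving a translation parameter. Annals of Mathematical Statistics 24: 473-479.
\item[] McCormack, A., Hoff, P. (2022). Tests of linear hypotheses using indirect information. arXiv:2203.12732.
\item[] Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. Econometrica 71: 1027-1048.
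\item[] Paulson, D., Sengupta, S., Janson, L. (2025). The $L$-test: Increasing the linear model $F$-test's power under sparsity without sacrificing validity. arXiv:2511.23466.
\item[] Portnoy, S., Stein, C. (1971). Inadmissibility of the best invariant test in three or more dimensions. Annals of Mathematical Statistics 42: 799-801.
\item[] Smith, C. E., Cribbie, R. (2014). Factorial ANOVA with unbalanced data: A fresh look at the types of sums of squares. Journal of Data Science 12: 385-404.
\item[] Spj{\o}tvoll, E. (1967). Optimum invariant tests in unbalanced variance components models. Annals of Mathematical Statistics 38: 422-428.
\item[] Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. Proceedings of the Third Berkeley Symposium 1: 197-206.
\item[] Venables, W. N. (2000). Exegeses on linear models. Paper presented to the S-Plus User's Conference, Washington, DC, 1998.
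\item[] Wald, A. (1942). On the power function of the analysis of variance test. Annals of Mathematical Statistics 13: 434-439.
\item[] Yates, F. (1934). The analysis of multiple classifications with unequal numbers in the different classes. Journal of the American Statistical Association 29: 51-66.
\end{itemize}

\end{document}
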